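# Optimal error exponents for semi-supervised classification under the cluster assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim [2019] proved that the semi-supervised method *GAB* recovers the Bayes classifier on the clusters of a distribution with exponentially small failure probability, provided that little mass lies between the clusters. In this paper, we replace the empirical risk in *GAB* by a mixture of weighted votes. This removes the condition on the mass between clusters and multiplies the guaranteed exponent by at least the number of clusters.

The new rule also adapts to unknown variation of the label noise. With $n$ labels, its failure probability is at most $(1-H/2)^{n+o(n)}$, where $(1-H)^n$ is the Castelli–Cover rate of an oracle that knows the class densities up to relabeling. Neither empirical risk minimization nor majority vote retains any fixed fraction of $H$. We prove that $1/2$ is the best universal constant, and we characterize the attainable rates of integral form by a single inequality. A regularized version stays arbitrarily close to the exact exponent of majority vote for every distribution and exceeds it by an unbounded factor for some.

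**Keywords:** Semi-supervised learning, Cluster assumption, *GAB*, Error exponent, Majority vote, Minimax optimality

## 1 Introduction

Labels are expensive, and unlabeled data can reduce the number needed. Under the *cluster assumption*, unlabeled data reveal regions on which the Bayes classifier is constant, and the labeled data only have to name these regions. The probability of naming a region wrongly decays exponentially, so the exponent measures the value of a label.

Theorem 2.3.1 of Kim [2019] and the bounds of Rigollet [2007] are obtained by counting labels. Counting gives a nearly random label the same weight as a nearly noiseless one. The right weights depend on the class probabilities, and the cluster assumption does not allow these to be learned from unlabeled data.

In this paper, we determine how much of the benefit of the right weights can be obtained without knowing them. We propose a method, called *GAB-W* (*GAB* with weighted votes), that needs no information about the distribution beyond what *GAB* uses. It obtains at least half of the oracle information, and its rate is exactly minimax over a range of difficulty levels simultaneously.

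In Section 2, we review earlier results. Section 3 gives the method and the main theorem. Optimality is established in Section 4, and the regularized version is presented in Section 5. The proofs are in Appendix A.

## 2 Review of existing guarantees

### 2.1 *GAB* [Kim, 2019]

Let $(X,Y)$ have law $P$ on $\mathcal X\times\{1,\dots,K\}$, and let $(X_i,Y_i)_{i\le n}$ be independent copies. Write $\mu$ for the law of $X$, and put
$$\eta_k(x)=\Pr(Y=k\mid X=x),\qquad f^0_k=\eta_k-\max_{l\ne k}\eta_l .$$
Fix $\epsilon\in(0,1)$ and let $\mathcal X(\epsilon)=\{\max_k f_k^0>\epsilon\}$.

**Assumption A.** The set $\mathcal X\subset\mathbb R^D$ is compact and is the closure of its interior, and $P$ has a continuous positive density. The set $\mathcal X(\epsilon)$ is the union of $m\ge2$ nonempty, connected, relatively open *clusters* $A_1,\dots,A_m$ at positive distance from one another. The set $\{\max_kf_k^0=\epsilon\}$ is Lebesgue null.

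This is Kim's setting. The regularity of $\mathcal X$, the connectedness and the null level set are used tacitly in Step 1 of Kim's proof. Let $k_j$ be the Bayes label on $A_j$, and put
$$p_j=\mu(A_j),\qquad p_*=\min_jp_j,\qquad \delta=1-\sum_jp_j .$$

Let $\mathcal F\ni f^0$ be a class of continuous maps into $\mathbb R^K$, with classifiers $C(x;f)=\operatorname{argmax}_kf_k(x)$. Let $P_\epsilon=\mu(\cdot\mid\mathcal X(\epsilon))$. Let $P_{f,\xi}$ have a density that is bounded below on the open $\xi$-neighborhood of the decision boundary of $f$ and vanishes elsewhere. Here $\xi>0$ is at most the distance from $\mathcal X(\epsilon)$ to the Bayes boundary. Denote by $\tilde{\mathcal F}$ the set of maximizers in $\mathcal F$ of
$$u(f)=P_\epsilon\{\max_kf_k>\epsilon\}+P_{f,\xi}\{\max_kf_k<\epsilon\}.$$
Since $u(f^0)=2$, we have $f^0\in\tilde{\mathcal F}$. The law $P_\epsilon$ determines the clusters up to null sets, because their closures are the components of its support.

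*GAB* returns a minimizer $\hat f$ of the empirical 0–1 risk over $\tilde{\mathcal F}$. Kim's theorem assumes *Condition 1*, namely $\delta<\epsilon p_*$, and concludes that
$$\mu\{C(\cdot;\hat f)=C^{Bayes}\}\ge1-\delta \tag{2.1}$$
except with probability at most $Km\exp(-nc_*^2/2)$. Here $c_*=\epsilon p_*-\delta$. (The printed proof calls this quantity $c_*^2$, but its application of Hoeffding's inequality requires it to be $c_*$.)

### 2.2 Majority vote [Rigollet, 2007]

Throughout, $(j,l)$ ranges over the pairs with $l\ne k_j$. Let $q_{jk}=\Pr(X\in A_j,Y=k)$. For two classes and known clusters, Rigollet [2007] bounded the excess risk of majority vote on the clusters by $2\sum_j\Delta_je^{-n\Delta_j^2/2}$, where $\Delta_j=|q_{j1}-q_{j2}|$. Dan et al. [2018] gave multiclass bounds for majority vote, and for a likelihood rule supplied with an approximate mixture model. Tan and Zang [2026] proved a lower bound $C_1e^{-C_2n}$ and an upper bound $e^{-Cn/\log n}$ for a nearest-neighbor rule, with unspecified constants.

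We compare with the exact rate of majority vote. By the Cramér–Chernoff theorem [Chernoff, 1952], the probability that label $l$ outnumbers label $k_j$ in $A_j$, with or without ties, is $(1-V_{jl})^{n+o(n)}$, where
$$V_{jl}=\big(\sqrt{q_{jk_j}}-\sqrt{q_{jl}}\big)^2,\qquad V=\min_{j,l}V_{jl}.$$

### 2.3 Known class densities [Castelli and Cover, 1995]

Castelli and Cover showed that the Bhattacharyya coefficient gives the exact rate when two mixture components are known and only their names are not. The coefficient between $P$ and the law obtained by exchanging $k_j$ and $l$ on $A_j$ is $1-H_{jl}$, where
$$H_{jl}=\int_{A_j}\big(\sqrt{\eta_{k_j}}-\sqrt{\eta_l}\big)^2d\mu,\qquad H=\min_{j,l}H_{jl}.$$
The Cauchy–Schwarz inequality gives $H\ge V$. Gao et al. [2016] studied the analogous gap in crowdsourcing, where reliabilities can be estimated from many other items. No such side information is available here.

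### 2.4 Competitive minimax tests [Feder and Merhav, 2002]

Feder and Merhav asked which fraction of an oracle exponent a universal test can retain, and weighted each likelihood by its target exponent. Levitan and Merhav [2002] and Tuncel [2005] gave abstract conditions for attainable exponents in terms of Kullback–Leibler divergences. We borrow this viewpoint. We also use square-root likelihoods with summable weights, as in Barron and Cover [1991], and simultaneous minimaxity over difficulty levels, as in Bell and Kochman [2020]. Our contribution is the explicit solution for the nonparametric cluster model.

## 3 Proposed method

### 3.1 Motivation

For an estimate $(\hat k_j)$ of the cluster labels, define
$$e_n(P)=\Pr(\hat k_j\ne k_j\text{ for some }j),\qquad \rho(P)=\limsup_{n}e_n(P)^{1/n}.$$
The contest between $k_j$ and $l$ on $A_j$ is described by
$$d\nu_{jl}=I_{A_j}(\eta_{k_j}+\eta_l)\,d\mu,\qquad \theta_{jl}=\frac{\eta_{k_j}-\eta_l}{\eta_{k_j}+\eta_l}\in[\epsilon,1]\ \text{ on }A_j .$$
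We call $\theta_{jl}(x)$ the *reliability* of a label at $x$.

A *profile* is a continuous function $\psi:[\epsilon,1]\to(0,1]$. It specifies the factor by which a label of given reliability should reduce the failure probability. For $K\ge3$ we also require $(1-\psi(a))/(1+a)$ to be nondecreasing, so that a rarer rival label never counts as harder to exclude. Define
$$J_{jl}(g)=\int(1-\psi(g))\,d\nu_{jl},\qquad R_\psi(P)=1-\min_{j,l}J_{jl}(\theta_{jl}).$$
Substituting $\psi(a)=\sqrt{1-a^2}$ would give the oracle rate $1-H$.

Two binary labels with reliabilities $a$ and $b$ that favor opposite classes have Bhattacharyya coefficient
$$B(a,b)=\tfrac12\sqrt{(1+a)(1-b)}+\tfrac12\sqrt{(1-a)(1+b)}.$$
The attainable profiles will turn out to be those satisfying
$$B(a,b)\le\sqrt{\psi(a)\psi(b)}\qquad\text{for all }a,b\in[\epsilon,1]. \tag{GM}$$
Put $\kappa=\sqrt{1-\epsilon^2}$. Our default profile is
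$$\psi_*(a)=\frac{B(a,\epsilon)^2}{\kappa}=\frac{\sqrt{1-a^2}}2+\frac{1-\epsilon a}{2\kappa}. \tag{3.1}$$

### 3.2 Theoretical analysis

Fix measurable functions $g_0,g_1,\ldots:\mathcal X\to[\epsilon,1)$ with $g_0\equiv\epsilon$, such that every continuous function $\mathcal X\to[\epsilon,1)$ is a uniform limit of them. Suitably clipped neural networks with rational weights are one choice. Fix positive weights $w_r$ with sum one and $w_0=1-1/K$.

For a cluster $A_j$ and labels $k\ne l$, put $Z_i=I(Y_i=k)-I(Y_i=l)$ and
$$W_j(k,l)=\sum_{r\ge0}w_r\prod_{i:\,X_i\in A_j,\ Z_i\ne0}\sqrt{\frac{1+Z_ig_r(X_i)}{\psi(g_r(X_i))}}. \tag{3.2}$$
Let $\hat k_j$ be the label $k$ with $W_j(k,l)>W_j(l,k)$ for all $l\ne k$, or $1$ if there is none.

*GAB-W* returns an $\hat f\in\tilde{\mathcal F}$ maximizing the number of clusters on which $C(\cdot;\hat f)=\hat k_j$ almost everywhere.

**Theorem 3.1.** *Under Assumption A, and without Condition 1, GAB-W with $\psi=\psi_*$ satisfies (2.1) except with probability at most $e_n(P)$, and the following bounds hold.*

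*(i) For every $n$,*
$$e_n(P)\le K\sum_j\{1-(1-\kappa)p_j\}^n\le Km\exp(-n\epsilon^2p_*/2).$$

*(ii) For every $n$,*
$$e_n(P)\le\sum_{j,l}\ \inf_r\frac{\{1-J_{jl}(g_r)+T_{jl}(g_r)\}^n}{w_r},\qquad T_{jl}(g)=\int\frac{(g-\theta_{jl})_+}{\sqrt{(1-g)\min\psi}}\,d\nu_{jl}.$$

*(iii) The rate satisfies*
$$\rho(P)\le R_{\psi}(P)\le1-\tfrac12\{H+(1-\kappa)p_*\}.$$

*Part (ii) and the first inequality in (iii) hold for every profile satisfying (GM).*

Part (i) has Kim's prefactor, and its exponent is larger by a factor of at least $1/p_*\ge m$. Majority vote also attains (i). The improvement over majority vote lies in (ii) and (iii).

**Proposition 3.2.** *Let $K=m=2$. For every $\epsilon\in(0,1)$ there is a law satisfying Assumption A and Condition 1 for which GAB-W has $\rho\le1-\epsilon/4$, while majority vote has $\rho\ge1-2\epsilon^2$. The same lower bound holds for GAB whenever $\tilde{\mathcal F}$ realizes every labeling of the clusters.*

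Thus the exponent can improve from order $\epsilon^2$ to order $\epsilon$, and no sharper analysis of the earlier estimators could yield (iii).

**Remark 3.3.** The bounds on $e_n$ use only that the $A_j$ are given disjoint measurable sets on which $\eta_{k_j}-\eta_l\ge\epsilon\ge0$. They therefore cover Rigollet's setting with finitely many known clusters, without continuity or a positive margin.

### 3.3 Objective function of *GAB-W*

The formula $\pi_a(z)=\sqrt{(1+za)(1-z\epsilon)}/\{2B(a,\epsilon)\}$ defines a probability on $z=\pm1$. For $\psi=\psi_*$, the logarithm of the $r$th term of (3.2) is
$$\sum_i\log\pi_{g_r(X_i)}(Z_i)+\frac12\log\frac{1+\epsilon}{1-\epsilon}\sum_iI(Y_i=k)+\log w_r,$$
up to a constant shared by $(k,l)$ and $(l,k)$. The sums run over the indices in (3.2). The score thus combines negative cross-entropy, the accuracy used in Kim's theorem, and a complexity penalty.

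## 4 Optimality of the rate

Fix the clusters of a law satisfying Assumption A. Let $\mathcal P$ consist of all laws satisfying Assumption A with these clusters, with no restriction on their labels.

A *cluster learner* uses the labeled sample, $\epsilon$ and the clusters. *GAB-W* is one. So is *GAB*, because $\{u=2\}$ depends on $P_\epsilon$ only through its null sets. A *marginal learner* may also use $\mu$.

A profile is *attainable* by a type of learner if, for each $t\in(0,1]$, some learner of that type has $\rho(P)\le t$ for all $P\in\mathcal P$ with $R_\psi(P)\le t$.

**Theorem 4.1.** *(i) A profile is attainable by cluster learners if and only if it satisfies (GM). In that case GAB-W with this profile works for all $t$ at once.*

*(ii) A profile attainable by marginal learners satisfies*
$$B(a,b)\le\frac{\psi(a)+\psi(b)}2\qquad\text{for all }a,b\in[\epsilon,1]. \tag{AM}$$
*For $K=2$, this condition is also sufficient.*

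Both conditions force $\psi(\epsilon)\ge\kappa$. Call a profile *tight* if $\psi(\epsilon)=\kappa$, so that it loses nothing on the least reliable labels.

**Corollary 4.2.**

*(i) The profile $\psi_*$ is the pointwise smallest tight profile attainable by cluster learners.*

*(ii) For every $t\in(1-\frac1{3m},1]$,*
$$\inf_{\text{cluster learners}}\ \sup_{P\in\mathcal P:\ R_{\psi_*}(P)\le t}\rho(P)=t,$$
*and GAB-W attains the infimum.*

*(iii) Every tight profile attainable by marginal learners is at least $\bar\psi(a)=2B(a,\epsilon)-\kappa$, and $\bar\psi$ is attainable when $K=2$. Moreover, $1-\psi_*\le1-\bar\psi\le\frac43(1-\psi_*)$.*

*(iv) For every $c>1/2$ and all sufficiently small $\epsilon$, no marginal learner has $\rho(P)\le e^{-cH(P)}$ for all $P\in\mathcal P$.*

The lower bounds use only laws that satisfy Condition 1. They also hold if failure is defined as violation of (2.1).

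## 5 Regularization by majority vote

When the class probabilities are constant on each cluster, $V=H$, and majority vote can beat the guarantee in Theorem 3.1(iii). This loss can be made arbitrarily small.

Let $N_{jk}$ count the labels $k$ in $A_j$. With the convention $0^0=1$, put
$$M_j(k,l)=\max_{0\le v\le1}(1+v)^{N_{jk}}(1-v)^{N_{jl}}.$$

**Proposition 5.1.** *Let $\gamma\in\{\frac12,\frac14,\frac18,\dots\}$ and $\tau=(1-\gamma)/\gamma$. Use $\psi_*$, and replace $W_j$ by $M_j^{\tau^2}W_j$ in GAB-W. Then, in the generality of Remark 3.3,*
$$\rho(P)\le\min\Big\{\big(1-(1-\gamma)V\big)^{1-\gamma},\ \big(1-H/2\big)^{\gamma^2}\Big\}.$$

The first term tends to the exact rate of majority vote as $\gamma\to0$. For each fixed $\gamma$, the second preserves the unbounded gain of Proposition 3.2.

For two classes, $V_{jl}\ge\Delta_j^2/(2p_j)$. Hence, whenever $(1-\gamma)^2>\max_jp_j$ and all $\Delta_j>0$, the exponent strictly exceeds Rigollet's $\min_j\Delta_j^2/2$, whatever the class probabilities are.

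## 6 Conclusions

We strengthened the guarantee for *GAB* by removing Condition 1 and attaining an optimal rate that adapts to the label noise. For two classes, the value of knowing the marginal law in addition to the clusters is exactly the passage from a geometric mean to an arithmetic mean.

Like Kim's theorem, our results assume population-level access to the clusters. The sample size at which Theorem 3.1(iii) takes effect depends on the distribution, as part (ii) quantifies. We make no claim of computational efficiency. The exact characterization for marginal learners with $K\ge3$ remains open.

## Appendix A

Write $a=\sin2\alpha$, $b=\sin2\beta$ and $\epsilon=\sin2\alpha_0$, with $0\le\alpha_0\le\alpha,\beta\le\pi/4$. Since $\sqrt{1\pm a}=\cos\alpha\pm\sin\alpha$, we have $B(a,b)=\cos(\alpha+\beta)$.

### A.1 Proof of Theorem 3.1

If all the $\hat k_j$ are correct, then $f^0\in\tilde{\mathcal F}$ agrees with them on all $m$ clusters. Hence so does $\hat f$, and (2.1) holds. We bound $e_n$ in four steps.

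**[Step 1.]** We check the properties of $\psi_*$. It is continuous, with values in $(0,\kappa]$. By (3.1),
$$\frac{2(1-\psi_*(a))}{1+a}=\frac{a^2}{(1+a)(1+\sqrt{1-a^2})}+\frac1\kappa\Big(\epsilon-\frac{1-\kappa+\epsilon}{1+a}\Big).$$
This is increasing, so $\psi_*$ is a profile. It satisfies (GM) because
$$\cos(\alpha+\alpha_0)\cos(\beta+\alpha_0)-\cos(\alpha+\beta)\cos2\alpha_0=\sin(\alpha-\alpha_0)\sin(\beta-\alpha_0)\ge0.$$

Fix $(j,l)$, put $k=k_j$, and drop the subscripts from $\theta,\nu,J,T,W$. Since $\int\theta\,d\nu\ge\epsilon p_j$ and $\nu(\mathcal X)\le p_j$,
$$\int\Big(1-\frac{1-\epsilon\theta}\kappa\Big)d\nu\ge\frac{\epsilon^2-(1-\kappa)}\kappa\,p_j=(1-\kappa)p_j. \tag{A.1}$$
Also $\int(1-\sqrt{1-\theta^2})\,d\nu=H_{jl}$. Thus, for $\psi=\psi_*$,
$$J(\theta)\ge\tfrac12\{H_{jl}+(1-\kappa)p_j\}. \tag{A.2}$$

**[Step 2.]** Let $\psi$ satisfy (GM), and put $L=W(l,k)/W(k,l)$. Label $k$ fails to beat $l$ with probability $\Pr(L\ge1)\le\mathbb EL$. Define
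$$G(a,b,\theta)=\frac{1+\theta}2\sqrt{\frac{1-b}{1+a}}+\frac{1-\theta}2\sqrt{\frac{1+b}{1-a}}.$$
Keep only term $r$ in the denominator of $L$. Given $X_i\in A_j$ and $Z_i\neq0$, the variable $Z_i$ equals $\pm1$ with conditional probabilities $(1\pm\theta(X_i))/2$. Independence therefore gives
$$\mathbb EL\le\sum_{r'}\frac{w_{r'}}{w_r}\Big\{1-\nu(\mathcal X)+\int\sqrt{\frac{\psi(g_r)}{\psi(g_{r'})}}\,G(g_r,g_{r'},\theta)\,d\nu\Big\}^n. \tag{A.3}$$

The function $G$ is affine in $\theta$, has slope in $[-(1-a)^{-1/2},0]$, and equals $B(a,b)$ at $\theta=a$. Hence
$$G(a,b,\theta)\le B(a,b)+\frac{(a-\theta)_+}{\sqrt{1-a}}. \tag{A.4}$$
By (GM), $\sqrt{\psi(a)/\psi(b)}\,B(a,b)\le\psi(a)$ for every $b$. Consequently
$$\mathbb EL\le w_r^{-1}\{1-J(g_r)+T(g_r)\}^n. \tag{A.5}$$
A union bound proves (ii).

**[Step 3.]** Fix $\zeta\in(0,1-\epsilon)$. The function $\theta_\zeta=\min(\theta,1-\zeta)$ is an $L^1(\nu)$ limit of continuous functions with values in $[\epsilon,1-\zeta]$. It is therefore an $L^1(\nu)$ limit of functions $g_r$ bounded by $1-\zeta/2$. Along such a sequence, $T(g_r)\to0$ and $J(g_r)\to J(\theta_\zeta)$. Letting $\zeta\to0$ gives
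$$\sup_r\{J(g_r)-T(g_r)\}\ge J(\theta). \tag{A.6}$$
Take $n$th roots in (A.5) with $r$ fixed, and then optimize over $r$. This yields
$$\limsup_n(\mathbb EL)^{1/n}\le1-J(\theta). \tag{A.7}$$
A union bound and (A.2) prove (iii).

**[Step 4.]** Take $\psi=\psi_*$ and $r=0$. We have $G(\epsilon,b,\theta)=x_1y_1+x_2y_2$, where
$$x_1=\tfrac12\sqrt{(1+\epsilon)(1-b)}\le x_2=\tfrac12\sqrt{(1-\epsilon)(1+b)},\qquad y_1=\frac{1+\theta}{1+\epsilon}\ge y_2=\frac{1-\theta}{1-\epsilon}.$$
The two pairs are oppositely ordered, so
$$G(\epsilon,b,\theta)\le\tfrac12(x_1+x_2)(y_1+y_2)=B(\epsilon,b)\,\frac{1-\epsilon\theta}{\kappa^2}.$$
Since $\sqrt{\psi_*(\epsilon)/\psi_*(b)}=\kappa/B(\epsilon,b)$, the integrand in (A.3) is at most $(1-\epsilon\theta)/\kappa$. By (A.1),
$$\mathbb EL\le w_0^{-1}\{1-(1-\kappa)p_j\}^n.$$
Sum over $(j,l)$, and use $(K-1)/w_0=K$ and $1-\kappa\ge\epsilon^2/2$. This proves (i). $\square$

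### A.2 A pair of hard distributions

We use the following theorem of Chernoff [1952]. Let $P$ and $Q$ be positive densities with bounded log-ratio. For any sequence of possibly randomized tests between $P^n$ and $Q^n$, the sum $s_n$ of the two error probabilities satisfies
$$\liminf_n s_n^{1/n}\ge\min_{0\le\lambda\le1}\int P^\lambda Q^{1-\lambda}.$$

**Lemma A.1.** *Let $a,b\in[\epsilon,1]$, $s\in(0,1)$ and $p\in(0,1/m]$. There are $P_i,Q_i\in\mathcal P$ satisfying Condition 1 such that, for every profile $\psi$ and every cluster learner,*
$$\limsup_i\max\{R_\psi(P_i),R_\psi(Q_i)\}\le t_1:=1-p+p\{s\psi(a)+(1-s)\psi(b)\},$$
$$\liminf_i\max\{\rho(P_i),\rho(Q_i)\}\ge t_2:=1-p+2p\sqrt{s(1-s)}\,B(a,b).$$
*For $s=1/2$, this also holds for every marginal learner.*

**Proof. [Step 1.]** We first define limit laws $P_\infty$ and $Q_\infty$, which use only the labels 1 and 2. Give $A_1$ mass $p$, and give each other cluster mass $(1-p)/(m-1)\ge p$. Split each $A_j$ into sets $S_j,S_j'$ of positive volume. Both marginals are uniform on each piece.

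Under $P_\infty$, the pieces $S_j,S'_j$ carry fractions $s,1-s$ of the cluster's mass, and $\eta_1-\eta_2$ equals $a,b$ on them. The law $Q_\infty$ differs only on $A_1$. There the fractions are $1-s,s$, and $\eta_1-\eta_2$ equals $-b,-a$.

The cells $(S_1,1),(S_1,2),(S_1',1),(S_1',2)$ have $P_\infty$-masses
$$\tfrac p2\big(s(1+a),\ s(1-a),\ (1-s)(1+b),\ (1-s)(1-b)\big).$$
Their $Q_\infty$-masses are the same numbers in reverse order. Hence the convex function
$$\Phi(\lambda)=\int_{\{P_\infty Q_\infty>0\}}P_\infty^\lambda Q_\infty^{1-\lambda}$$
is symmetric about $1/2$, and its minimum is $\Phi(1/2)=t_2$.

**[Step 2.]** We approximate each limit law within $\mathcal P$. Choose continuous positive marginal densities converging to its marginal almost everywhere and in $L^1$. If $s=1/2$, use the same sequence for both laws.

Let $r_0$ be a third of the least distance between clusters, and let $\sigma_j$ be the sign of $\eta_1-\eta_2$ on $A_j$. Choose continuous $h_i:\mathcal X\to(0,1-\epsilon)$ converging to $|\eta_1-\eta_2|-\epsilon$ almost everywhere on the clusters. Put
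$$v_i(x)=\sum_j\sigma_j\Big[\epsilon\Big(1-\frac{d(x,A_j)}{r_0}\Big)_++h_i(x)\min\{1,\ i\,d(x,\mathcal X\setminus A_j)\}\Big].$$
This function is continuous, and $\sup|v_i|<1$. We have $|v_i|>\epsilon$ exactly on the clusters, and $|v_i|=\epsilon$ only on their boundaries, which are null.

Choose $\zeta_i\to0$ with $0<K\zeta_i<1-\sup|v_i|$. Give labels 1 and 2 the conditional probabilities $\frac12\{1-(K-2)\zeta_i\pm v_i\}$, and give every other label probability $\zeta_i$. The first two exceed $\zeta_i$, so $\max_kf_k^0=|v_i|$.

The resulting laws $P_i,Q_i$ belong to $\mathcal P$, and their densities converge almost everywhere and in $L^1$. Since $\delta\to0$ and $p_*\to p$, Condition 1 holds after discarding finitely many terms.

**[Step 3.]** For a rival $l\in\{1,2\}$, the quantity $J_{jl}(\theta_{jl})$ converges to
$$p_j\{1-s\psi(a)-(1-s)\psi(b)\}\ge1-t_1.$$
For $l\ge3$, the limiting integrand on a piece with reliability $z\in\{a,b\}$ is $\frac{1+z}2(1-\psi(1))$. This is at least $1-\psi(z)$ by the definition of a profile. The first claim follows.

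The label of $A_1$ differs under $P_i$ and $Q_i$, so a cluster learner gives a test between them. So does a marginal learner when $s=1/2$. By Chernoff's theorem, for some $\lambda_i\in[0,1]$,
$$\max\{\rho(P_i),\rho(Q_i)\}\ge\int P_i^{\lambda_i}Q_i^{1-\lambda_i}.$$
Along any subsequence with $\lambda_i\to\lambda$, Fatou's lemma bounds the lower limit by $\Phi(\lambda)\ge t_2$. $\square$

For large $i$, no classifier satisfies (2.1) under both laws. Otherwise the minimum of the two marginal densities would have integral at most $\delta(P_i)+\delta(Q_i)\to0$ over $A_1$, whereas this integral tends to $2p\min(s,1-s)$. The lemma therefore also applies to failure of (2.1).

### A.3 Proof of Proposition 3.2

Use the construction above with $a=1$, $b=s=\epsilon$ and $p=1/2$. Under $P_\infty$, the mean reliability in each cluster is $\bar\theta=2\epsilon-\epsilon^2$. Thus
$$V=\tfrac12\big(1-\sqrt{1-\bar\theta^2}\big)<2\epsilon^2,\qquad H=\tfrac12\{\epsilon+(1-\epsilon)(1-\kappa)\}>\epsilon/2 .$$
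For large $i$, the law $P_i$ has $\delta+V<2\epsilon^2$ and $H>\epsilon/2$. Theorem 3.1 and Section 2.2 give the first two claims.

Members of $\tilde{\mathcal F}$ give each cluster a single label [Kim, 2019, Appendix A.1, Step 1]. Suppose that every labeling is realized. Then *GAB* fails whenever all labeled points lie in the clusters and a wrong label has a strict majority in the cluster attaining $V$. Apply the Cramér–Chernoff theorem conditionally on the first event. The $n$th root of the joint probability tends to
$$(1-\delta)\Big(1-\frac V{1-\delta}\Big)=1-\delta-V>1-2\epsilon^2.\qquad\square$$

### A.4 Proof of Theorem 4.1

**[Step 1.]** Sufficiency in (i) is contained in Theorem 3.1.

Suppose that (GM) fails at $(a,b)$. Apply Lemma A.1 with $s=\psi(b)/\{\psi(a)+\psi(b)\}$. Then
$$s\psi(a)+(1-s)\psi(b)=2\sqrt{s(1-s)\psi(a)\psi(b)}, \tag{A.8}$$
so $t_1<t_2$. No cluster learner meets the requirement at a level $t\in(t_1,t_2)$. If (AM) fails, the same argument with $s=1/2$ applies to marginal learners.

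**[Step 2.]** Let $K=2$, assume (AM), and fix $t\in(0,1]$. Now $\nu$ is the restriction of $\mu$ to $A_j$, so a marginal learner can compute $J(g)$. Replace (3.2) by
$$\sum_rw_r\exp\Big\{\frac{nJ(g_r)}{2t}\Big\}\prod_{i:X_i\in A_j}\sqrt{1+Z_ig_r(X_i)}.$$
Write $J_r=J(g_r)$ and $T_r=T(g_r)$. The argument for (A.3), together with (A.4) and (AM), gives
$$\mathbb EL\le\sum_{r'}\frac{w_{r'}}{w_r}\Big[e^{(J_{r'}-J_r)/(2t)}\Big(1-\frac{J_r+J_{r'}}2+T_r\Big)\Big]^n.$$
Since $x\le te^{x/t-1}$, the square bracket is at most $t\exp\{(1-t-J_r+T_r)/t\}$. If $R_\psi(P)\le t$, then $J(\theta)\ge1-t$ for every cluster. By (A.6) and a union bound, $\rho(P)\le t$. $\square$

### A.5 Proof of Corollary 4.2

(i) The profile $\psi_*$ is tight and satisfies (GM). For any tight $\psi$, condition (GM) with $b=\epsilon$ gives $\psi\ge\psi_*$.

(ii) The upper bound is Theorem 3.1. For the lower bound, apply Lemma A.1 with $\psi=\psi_*$, $a=1$, $b=\epsilon$, and $s$ as in (A.8). Equality holds in (GM) at this pair. Hence $t_1=t_2=1-p(1-h)$, where $h$ is the harmonic mean of $\psi_*(1)\le1/2$ and $\kappa\le1$.

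Since $h\le2/3$, varying $p$ produces every value $t'\in[1-\frac1{3m},t)$. The corresponding laws eventually have $R_{\psi_*}\le t$, so the minimax value is at least $t'$. Let $t'\uparrow t$.

(iii) The lower bound is (AM) with $b=\epsilon$. Put $x=B(a,\epsilon)$, so that $\kappa/2<\sqrt{(1-\epsilon)/2}\le x\le\kappa$. Then $\bar\psi=2x-\kappa\in(0,1]$. Concavity of the cosine on $[0,\pi/2]$ gives
$$\cos(\alpha+\beta)+\cos2\alpha_0\le\cos(\alpha+\alpha_0)+\cos(\beta+\alpha_0),$$
which is (AM) for $\bar\psi$. Finally,
$$0\le\psi_*-\bar\psi=\frac{(\kappa-x)^2}\kappa\le\frac{\kappa^2-x^2}{3\kappa}\le\frac{1-\psi_*}3 .$$

(iv) Choose $\alpha\in(0,\pi/4)$ with $c(1+\cos\alpha)>1$, so that $c\sin^2\alpha>1-\cos\alpha$. For small $\epsilon$, we have $\alpha_0\le\alpha$ and $c\sin^2\alpha>1-\cos(\alpha+\alpha_0)$.

Apply Lemma A.1 with $a=\sin2\alpha$, $b=\epsilon$, $s=1/2$ and $\psi(z)=(1+\sqrt{1-z^2})/2$. For this profile $R_\psi=1-H/2$, so $\liminf H\ge p\sin^2\alpha$ along both sequences. The proposed guarantee would imply
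$$1-p\{1-\cos(\alpha+\alpha_0)\}\le\exp(-cp\sin^2\alpha),$$
which is false for small $p$. $\square$

### A.6 Proof of Proposition 5.1

Fix $(j,l)$, put $k=k_j$, and drop the index $j$. Label $k$ fails to beat $l$ on the event
$$\mathcal E=\{M(k,l)^{\tau^2}\le M(l,k)^{\tau^2}L\}.$$

**[Step 1.]** For each fixed $v\in[0,1]$,
$$\mathbb E\big[(1+v)^{N_l}(1-v)^{N_k}\big]=\{1-v(q_k-q_l)\}^n\le1.$$
A maximizing $v$ can be chosen as a function of $(N_k,N_l)$, so it lies in a fixed set of at most $(n+1)^2$ values. Hence $\mathbb EM(l,k)\le(n+1)^2$.

Put $\omega=1/(1+\tau^2)\ge\gamma^2$. Since $M(k,l)\ge1$, the inequalities of Markov and Hölder give
$$\Pr(\mathcal E)\le\mathbb E\big[M(l,k)^{1-\omega}L^\omega\big]\le(n+1)^2(\mathbb EL)^\omega.$$
By (A.2) and (A.7), $\limsup_n\Pr(\mathcal E)^{1/n}\le(1-H/2)^{\gamma^2}$.

**[Step 2.]** If $N_k>N_l$, then $M(l,k)=1$. Therefore
$$\mathcal E\subset\{N_k\le N_l\}\cup\{M(k,l)^{\tau^2}\le L\}.$$
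Chernoff's inequality bounds the probability of the first event by $(1-V_{jl})^n$. By (A.5) with $r=0$, we have $\mathbb EL\le2$. Since $\gamma\tau^2=(1-\gamma)\tau$, the second event has probability at most
$$\mathbb E\big[L^\gamma M(k,l)^{-\gamma\tau^2}\big]\le2\,\{\mathbb EM(k,l)^{-\tau}\}^{1-\gamma}.$$

Let $U_\gamma=\{(q_k^\gamma+q_l^\gamma)/2\}^{1/\gamma}$ and $U_0=\sqrt{q_kq_l}$. Bounding $M(k,l)$ below by the value at $1+v=2q_k^\gamma/(q_k^\gamma+q_l^\gamma)$ gives
$$\mathbb EM(k,l)^{-\tau}\le(1-q_k-q_l+2U_\gamma)^n.$$
For $0<z\le1$, concavity of $x^z$ gives
$$U_{z/2}^{\,z}=\frac{U_z^z+U_0^z}2\le\Big(\frac{U_z+U_0}2\Big)^z.$$
Starting from $2(U_1-U_0)=V_{jl}$, induction yields $2(U_\gamma-U_0)\le\gamma V_{jl}$. Thus $1-q_k-q_l+2U_\gamma\le1-(1-\gamma)V_{jl}$, and
$$\Pr(\mathcal E)\le3\{1-(1-\gamma)V\}^{(1-\gamma)n}.$$
A union bound over $(j,l)$ completes the proof. $\square$
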